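\documentclass[conference,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gap}{\operatorname{gap}}

\title{\LARGE\bf Who Should Lead in Self-Play?\\ Actors, Critics and Zero-Sum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-critic and critic-actor are the same pair of recursions with their time scales in opposite orders, and either order solves a Markov decision process. We let two opponents run these recursions in a zero-sum stochastic game with perfect information and determine which orders make the last iterate converge. With the usual projection of the policy parameters, critic-actor reaches an equilibrium of every such game, up to an error exponentially small in the projection bound. Actor-critic does not. In a game with four states and discount factor $0.99$, it stays away from equilibrium forever with positive probability, however large the bound. Without the projection, both orders and a single time scale all reach an exact equilibrium. The last iterate is then an $\epsilon$-equilibrium after $\tilde O(|S||U|(1-\gamma)^{-4}\epsilon^{-2})$ samples, with no regularisation, optimism or asymmetry between the players.
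\end{abstract}

\section{Introduction}

Actor-critic methods \cite{BSA} couple a value estimate, the critic, with a policy, the actor. Konda and Borkar \cite{KB} analysed the tabular version with the critic as the faster component, so that the pair behaves like policy iteration. Bhatnagar, Borkar and Guin \cite{BBG} exchanged the step-sizes. Their critic-actor scheme resembles value iteration, and it has since been carried over to average rewards \cite{PB} and shortest paths \cite{GB}. Both parent algorithms solve a Markov decision process (MDP), and the experiments in \cite{BBG} gave no decisive reason to prefer either order.

Zero-sum stochastic games are a natural place to look for such a reason. Value iteration still converges there \cite{Shapley}. Policy iteration with both players improving at once \cite{PAI} can cycle \cite{vdW}, even when the players move in turn \cite{Condon}. Learning algorithms for these games therefore typically make one player much slower than the other \cite{DFG}, or maintain slowly varying value estimates \cite{LPX,Wei,Sayin,Cai,Chen,DAS}, often together with optimism or regularisation. A fast critic is known to suffice when no state can be revisited \cite{Perolat}. These results do not say whether the slow critic is needed in general. Nor do the classical counterexamples, which rely on full greedy steps.

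We settle this for the recursions of \cite{KB,BBG} in games of perfect information, where one player moves in each state. Each player runs the single-agent algorithm and never sees the other's actions or policy. The answer depends on the projection of the actor's parameters onto an interval $[-\Theta,\Theta]$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Projection ($\Theta<\infty$) & No projection ($\Theta=\infty$)\\ \hline
Critic-actor & error $O(e^{-2\Theta})$ (Theorem \ref{thm-ca}) & exact (Theorem \ref{thm-free})\\ \hline
Actor-critic & can cycle (Theorem \ref{thm-ac}) & exact (Theorem \ref{thm-free})\\ \hline
\end{tabular}
\end{center}

The first column separates the two orders in favour of critic-actor. Its counterexample also shows that the slow continuation values in the best-response dynamics of \cite{LPX} cannot be replaced by exact ones (Proposition \ref{prop-br}).

The second column shows that a fast critic is not in itself the obstacle. To our knowledge, it is the first convergence theorem for unregularised natural actor-critic in these games, cycles allowed, with both players learning on the same time scale. Its sample bound is within a factor $(1-\gamma)^{-1}$, up to logarithms, of the minimax bound attained by centralised variance-reduced value iteration \cite{SWYY}. The last-iterate bounds of \cite{Cai,Chen} for independent learners have larger powers of $1/\epsilon$, but concern the harder setting of simultaneous moves along one trajectory. Some restriction on the game is necessary for us, since Gibbs actors already cycle in matrix games \cite{MPP}.

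The proof for the second column shows that the critic's running average nearly solves the Shapley equation, while the current policy is nearly greedy for that average. It builds on two single-agent ideas. These are the accumulation of action preferences in dynamic policy programming \cite{DPP}, and the identification of the natural gradient flow with the path of entropy-regularised optima \cite{MC}. The counterexample follows a directed hexagon on the cube of pure policies, a pattern familiar from linear complementarity \cite{SW}.

\section{The Basic Framework}

Let $S$ and $U$ be finite sets of states and actions. Each state $i$ belongs to a minimiser ($s_i=1$) or a maximiser ($s_i=-1$). When its owner chooses $a$, the next state is $j$ with probability $p(i,a,j)$, and the minimiser pays $g(i,a,j)$ to the maximiser. Payments are discounted by $\gamma\in(0,1)$. We write $\|\cdot\|$ for the maximum norm and put $H=\|g\|/(1-\gamma)$.

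A stationary randomised policy $\pi=(\pi(i,a))$ specifies the behaviour of both players. Define
\[
k_{ia}(V)=\sum_j p(i,a,j)\big(g(i,a,j)+\gamma V(j)\big)-V(i),
\]
\[
(T_\pi V)(i)=V(i)+\sum_a\pi(i,a)k_{ia}(V),\qquad
(TV)(i)=V(i)+s_i\min_a s_ik_{ia}(V).
\]
Both operators are $\gamma$-contractions. Their fixed points are the cost $V_\pi$ of $\pi$ and the value $V^*$ of the game \cite{Shapley}.

Let $V_\pi^+$ be the cost when the minimiser follows $\pi$ and the maximiser responds optimally. Define $V_\pi^-$ with the roles exchanged. Then $V_\pi^-\le V^*\le V_\pi^+$, and we measure the distance from equilibrium by
\[
\gap(\pi)=\|V_\pi^+-V_\pi^-\|.
\]

\begin{lem}\label{lem-gap}
If $\|TV-V\|\le\epsilon$ and $\|T_\pi V-V\|\le\epsilon$ for some $V$, then $\gap(\pi)\le 2\epsilon/(1-\gamma)$.
\end{lem}
\begin{proof}
The vector $V_\pi^+$ is the fixed point of the $\gamma$-contraction that agrees with $T_\pi$ at the minimiser's states and with $T$ at the others. This operator moves $V$ by at most $\epsilon$, so $\|V_\pi^+-V\|\le\epsilon/(1-\gamma)$. The same holds for $V_\pi^-$.
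\end{proof}

\section{The Algorithm in Self-Play}

The policy at step $n$ has the Gibbs form
\[
\pi_n(i,a)=e^{\theta_n(i,a)-L_n(i)},\qquad L_n(i)=\log\sum_a e^{\theta_n(i,a)}.
\]
Let $\F_n$ be the history before step $n$. Given $\F_n$, two independent transitions are simulated. For the critic, we draw a state $Y_n$, an action $\phi_n\sim\pi_n(Y_n,\cdot)$ and a successor $\xi_n\sim p(Y_n,\phi_n,\cdot)$. For the actor, we draw a state-action pair $Z_n$ and a successor $\eta_n\sim p(Z_n,\cdot)$. The updates are
\begin{align}
V_{n+1}(i)&=V_n(i)+a(n)\big[g(i,\phi_n,\xi_n)+\gamma V_n(\xi_n)-V_n(i)\big]I\{Y_n=i\},\label{critic}\\
\theta_{n+1}(i,a)&=\Gamma_\Theta\big(\theta_n(i,a)+\Delta_n(i,a)\big),\label{actor}\\
\Delta_n(i,a)&=-s_i\,b(n)\big[g(i,a,\eta_n)+\gamma V_n(\eta_n)-V_n(i)\big]I\{Z_n=(i,a)\}.\nonumber
\end{align}
Here $\Gamma_\Theta$ projects onto $[-\Theta,\Theta]$, and $\Theta=\infty$ is allowed.

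With $s_i\equiv1$, these are the recursions of \cite{KB,BBG}, except that we index the step-sizes by a common clock, as in \cite{SBM}. Each player updates $\theta$ at its own states and keeps its own copy of $V_n$. That copy needs only the observed states and payments.

Throughout, $0<a(n)\le1$, $b(n)>0$, $\|\theta_0\|\le\Theta$ and $\|V_0\|\le H$. Hence $\|V_n\|\le H$ for all $n$, and both square brackets above are bounded by $2H$. Put
\[
c(n)=\frac{b(n)}{a(n)},\qquad \tau_n=\sum_{m<n}b(m).
\]
The scheme is \emph{actor-critic} if $c(n)\to0$ and \emph{critic-actor} if $c(n)\to\infty$.

\begin{assum}[Step-Sizes]\label{a1}
$\sum_n a(n)=\sum_n b(n)=\infty$ and $\sum_n(a(n)^2+b(n)^2)<\infty$.
\end{assum}

\begin{assum}[Sampling]\label{a2}
There are constants $q_i,d_i>0$ such that $P(Y_n=i\mid\F_n)=q_i$ and $P(Z_n=(i,a)\mid\F_n)=d_i$ for all $i,a,n$.
\end{assum}

Unequal $d_i$ allow the players to learn at different speeds. With $\delta_n=T_{\pi_n}V_n-V_n$, we have
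\begin{equation}\label{means}
\begin{split}
E[V_{n+1}(i)-V_n(i)\mid\F_n]&=a(n)q_i\delta_n(i),\\
E[\Delta_n(i,a)\mid\F_n]&=-s_i\,b(n)d_i\,k_{ia}(V_n).
\end{split}
\end{equation}
Subtract these conditional means from the two increments and sum over steps $0,\dots,n-1$. This gives martingales $W_n(i)$ and $M_n(i,a)$, respectively. Under Assumption \ref{a1} they are bounded in $L^2$ and converge almost surely.

\section{Convergence of the Critic-Actor Scheme}

In this section $\Theta<\infty$, Assumption \ref{a1} holds and $c(n)\to\infty$. In place of Assumption \ref{a2}, we need only that, for some $\kappa>0$,
\begin{equation}\label{kappa}
P(Y_n=i\mid\F_n)\ge\kappa,\qquad P(Z_n=(i,a)\mid\F_n)\ge\kappa .
\end{equation}
These conditional probabilities then replace $q_i$ and $d_i$ in \eqref{means}.

\subsection{The Faster Recursion}

When $V$ is held fixed, every action that improves on $V(i)$ is driven to $\Theta$, whether or not it is the best. The limiting policy is thus not greedy in general, and here our analysis departs from \cite{BBG}. Define the continuous increasing function
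\[
\psi_i(k)=k\exp\big(-\Theta\,s_i\operatorname{sgn}k\big).
\]

\begin{lem}\label{lem-fast}
Almost surely, $e^{\theta_n(i,a)}k_{ia}(V_n)-\psi_i(k_{ia}(V_n))\to0$ for all $i,a$.
\end{lem}
\begin{proof}
Fix $\epsilon>0$ and a path on which $M_n$ converges. Suppose that $n$ is large and $s_ik_{ia}(V_n)\le-\epsilon$. Let $m$ be the largest index with $\tau_n-\tau_m\ge6\Theta/(\kappa\epsilon)$. As $n\to\infty$, we have $m\to\infty$ and $\tau_n-\tau_m$ stays bounded. Hence $\sum_{l=m}^n a(l)\to0$, and $s_ik_{ia}(V_l)\le-\epsilon/2$ for $m\le l\le n$.

The conditional means of $\Delta_l(i,a)$, $m\le l<n$, are therefore positive and sum to at least $3\Theta$. Their martingale parts contribute $o(1)$ on every subinterval. Projection at $-\Theta$ can only raise the iterate, so a projection at $\Theta$ must occur in this window. Summing from the last such projection gives $\theta_n(i,a)\ge\Theta-o(1)$.

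Likewise, $s_ik_{ia}(V_n)\ge\epsilon$ implies $\theta_n(i,a)\le-\Theta+o(1)$. If $|k_{ia}(V_n)|<\epsilon$, the expression in the lemma has modulus at most $2e^\Theta\epsilon$. As $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\subsection{The Slower Recursion}

Write $Q_{ia}(V)=V(i)+k_{ia}(V)$, and let $(\hat TV)(i)$ be the unique root $v$ of
\[
\sum_a\psi_i\big(Q_{ia}(V)-v\big)=0.
\]
This root is an expectile \cite{NP} of the numbers $Q_{ia}(V)$. Expectiles also replace the exact optimum in implicit Q-learning \cite{IQL}. The root is nondecreasing in each $Q_{ia}$ and shifts by $t$ when all of them shift by $t$. Thus $\hat T$ is a $\gamma$-contraction. Let $\hat V$ be its fixed point.

\begin{thm}\label{thm-ca}
Let $\Theta<\infty$ and $c(n)\to\infty$, and let Assumption \ref{a1} and \eqref{kappa} hold. In every game of perfect information, almost surely, $V_n\to\hat V$ and
\[
\limsup_n\,\gap(\pi_n)\le\frac{4H|U|}{1-\gamma}\,e^{-2\Theta}.
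\]
\end{thm}
\begin{proof}
By Lemma \ref{lem-fast},
\begin{equation}\label{drift}
\delta_n(i)=e^{-L_n(i)}\sum_a\psi_i(k_{ia}(V_n))+o(1).
\end{equation}
Let $R=\limsup_n\|V_n-\hat V\|$ and $\epsilon>0$. For large $n$, $\|\hat TV_n-\hat V\|\le\gamma R+\epsilon$. If also $V_n(i)-\hat V(i)\ge\gamma R+2\epsilon$, then $V_n(i)\ge(\hat TV_n)(i)+\epsilon$. The slope of $\psi_i$ is at least $e^{-\Theta}$, and $e^{L_n(i)}\le|U|e^\Theta$. So \eqref{drift} gives $\delta_n(i)\le-e^{-2\Theta}\epsilon/2$.

Since $\sum_n a(n)=\infty$ and $W_n$ converges, $V_n(i)-\hat V(i)$ cannot stay above $\gamma R+2\epsilon$ forever. An excursion above this level overshoots it by at most one step plus the oscillation of $W$ during the excursion. Both tend to zero. Hence $\limsup_n(V_n(i)-\hat V(i))\le\gamma R+2\epsilon$. The symmetric argument bounds the lower limit. Thus $R\le\gamma R$, and $R=0$.

The equation $\hat T\hat V=\hat V$ reads
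\[
e^{\Theta}\sum_a\big(s_ik_{ia}(\hat V)\big)^-=e^{-\Theta}\sum_a\big(s_ik_{ia}(\hat V)\big)^+ .
\]
It implies $-2H|U|e^{-2\Theta}\le\min_as_ik_{ia}(\hat V)\le0$, so that $\|T\hat V-\hat V\|\le2H|U|e^{-2\Theta}$. By \eqref{drift}, $\delta_n\to0$, and hence $T_{\pi_n}\hat V-\hat V\to0$. Lemma \ref{lem-gap} completes the proof.
\end{proof}

\section{Convergence without Projection}

Assumption \ref{a2} is in force from now on. To first order, $L_n(i)$ and $V_n(i)$ are driven by the same quantity $\delta_n(i)$. As the critic is bounded, $L_n(i)$ cannot move far. The next lemma records this and holds for every $\Theta$.

\begin{lem}\label{lem-cons}
The process
\[
N_n(i)=\sum_{l<n}\Big[\sum_a\pi_l(i,a)\Delta_l(i,a)+s_i\frac{d_i}{q_i}c(l)\big(V_{l+1}(i)-V_l(i)\big)\Big]
\]
is a martingale whose $l$th increment has modulus at most $2H(1+d_i/q_i)b(l)$. If $c$ is monotone on $\{m,\dots,n-1\}$, then
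\[
\Big|\sum_{l=m}^{n-1}\sum_a\pi_l(i,a)\Delta_l(i,a)\Big|\le|N_n(i)-N_m(i)|+2H\frac{d_i}{q_i}\max\{c(m),c(n-1)\}.
\]
\end{lem}
\begin{proof}
The conditional means cancel by \eqref{means}, and the increment bound follows from \eqref{critic}--\eqref{actor}. Every sum of consecutive increments of $V_l(i)$ has modulus at most $2H$. Summation by parts gives the last assertion.
\end{proof}

Let $\bar V_n=\tau_n^{-1}\sum_{m<n}b(m)V_m$. This average is used only in the analysis.

\begin{prop}\label{prop-res}
If $\Theta=\infty$, then $|(T\bar V_n-\bar V_n)(i)|$ and $|(T_{\pi_n}\bar V_n-\bar V_n)(i)|$ are both at most
\[
\frac{\log|U|+2\|\theta_0\|+\max_a|M_n(i,a)|+|L_n(i)-L_0(i)|}{d_i\tau_n}.
\]
\end{prop}
\begin{proof}
Because $k_{ia}$ is affine, summing \eqref{actor} gives
\begin{equation}\label{sum}
\theta_n(i,a)=\theta_0(i,a)-s_id_i\tau_nk_{ia}(\bar V_n)+M_n(i,a).
\end{equation}
Both $\max_a\theta_n(i,a)$ and $\sum_a\pi_n(i,a)\theta_n(i,a)$ lie in $[L_n(i)-\log|U|,\,L_n(i)]$. For the second, note that its distance from $L_n(i)$ is the entropy of $\pi_n(i,\cdot)$. Since $|L_0(i)-\log|U||\le\|\theta_0\|$, both have modulus at most $\log|U|+\|\theta_0\|+|L_n(i)-L_0(i)|$.

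The maximum over $a$ of $-s_ik_{ia}(\bar V_n)$ is $-s_i(T\bar V_n-\bar V_n)(i)$. Its mean under $\pi_n(i,\cdot)$ is $-s_i(T_{\pi_n}\bar V_n-\bar V_n)(i)$. Now take the maximum and the mean in \eqref{sum}.
\end{proof}

Single-agent proofs usually rest on monotone policy improvement, which fails when two opponents learn together. Proposition \ref{prop-res} does not use it.

\begin{thm}\label{thm-free}
Let $\Theta=\infty$, let Assumption \ref{a2} hold, and consider any game of perfect information.
\begin{itemize}
\item[(i)] Suppose that Assumption \ref{a1} holds, $c(n)$ is eventually monotone and $c(n)=o(\tau_n)$. Then, almost surely, $\bar V_n\to V^*$ and
\[
\frac{1}{\tau_n}\log\pi_n(i,a)\to-d_i|k_{ia}(V^*)|\qquad\text{for all }i,a.
\]
In particular, there is $\rho>0$ such that almost surely $\gap(\pi_n)\le e^{-\rho\tau_n}$ for all large $n$.
\item[(ii)] Let the sampling be uniform and $\theta_0=0$. Fix $\zeta\in(0,1)$, put $\Lambda=\log(6|S||U|/\zeta)$, and fix $n\ge|S||U|\Lambda$. Use the constant actor step $b=(2H)^{-1}\sqrt{|S||U|\Lambda/n}$ and any constant critic step $\bar a\in(0,1]$. With probability at least $1-\zeta$,
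\[
\gap(\pi_n)\le\frac{\|g\|}{(1-\gamma)^2}\left(52\sqrt{\frac{|S||U|\Lambda}{n}}+\frac{4|S|}{\bar a\,n}\right).
\]
\end{itemize}
\end{thm}
\begin{proof}
We have $L_{l+1}(i)-L_l(i)=\log\sum_a\pi_l(i,a)e^{\Delta_l(i,a)}$. If $2Hb(l)\le1$, Jensen's inequality and the bound $e^t\le1+t+t^2$ for $|t|\le1$ yield
\begin{equation}\label{second}
0\le L_{l+1}(i)-L_l(i)-\sum_a\pi_l(i,a)\Delta_l(i,a)\le\sum_a\pi_l(i,a)\Delta_l(i,a)^2 .
\end{equation}

(i) The martingales $M_n$ and $N_n$ converge, and the right side of \eqref{second} is summable. Lemma \ref{lem-cons} gives $|L_n(i)|=O(1+c(n-1))=o(\tau_n)$. By Proposition \ref{prop-res}, $T\bar V_n-\bar V_n\to0$, so $\bar V_n\to V^*$. Since $s_ik_{ia}(V^*)\ge0$, the limit for $\log\pi_n=\theta_n-L_n$ follows from \eqref{sum}. The bound on the gap follows from Lemma \ref{lem-gap} with $V=V^*$.

(ii) We use Freedman's inequality \cite{Freedman}. A martingale started at zero, with increments bounded by $B$ and total conditional variance at most $v$, exceeds $\sqrt{2v\Lambda}+2B\Lambda/3$ in modulus with probability at most $2e^{-\Lambda}$.

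Put $\omega=2Hb\le1$ and $d=1/(|S||U|)$, so that $nd\omega^2=\Lambda$. Each $\Delta_l(i,a)$ has modulus at most $\omega$ and is nonzero with conditional probability at most $d$. There are three terms to control.
\begin{itemize}
\item For $M_n(i,a)$, take $B=2$ and $v=\Lambda$. This gives $|M_n(i,a)|\le3\Lambda$.
\item For $N_n(i)$, we have $d_i/q_i=1/|U|$. Each increment has conditional variance at most $2d\omega^2+2\omega^2/(|U|^2|S|)\le4d\omega^2$. Taking $B=2$ and $v=4\Lambda$ gives $|N_n(i)|\le5\Lambda$.
\item The terms on the right of \eqref{second} lie in $[0,1]$, and their conditional means sum to at most $\Lambda$. Centring them and taking $B=1$, $v=\Lambda$ bounds their sum by $4\Lambda$.
\end{itemize}
All these bounds hold together with probability at least $1-\zeta$. Lemma \ref{lem-cons} and \eqref{second} then bound the numerator in Proposition \ref{prop-res} by $13\Lambda+2Hb/(\bar a|U|)$. Dividing by $dnb$ gives
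\[
26H\sqrt{\frac{|S||U|\Lambda}{n}}+\frac{2H|S|}{\bar a\,n}.
\]
Apply Lemma \ref{lem-gap} with $V=\bar V_n$.
\end{proof}

\begin{remark}
Part (i) covers $a(n)=(n+1)^{-\alpha}$ and $b(n)=(n+1)^{-\beta}$ for all $\alpha\in(1/2,1)$ and $\beta\in(1/2,1]$, in either order or equal. In part (ii), every critic step between $\sqrt{|S|/(|U|n)}$ and $1$ gives the sample bound in the abstract when $\|g\|\le1$.

The proof also covers exact natural policy gradient in self-play, where $\theta_0=0$ and $\Delta_l(i,a)=-s_ib\,k_{ia}(V_{\pi_l})$. Here $d_i=1$, $M_n=0$ and $\sum_a\pi_l(i,a)\Delta_l(i,a)=0$. For $2Hb\le1$ we obtain
\[
\gap(\pi_n)\le\frac{2}{1-\gamma}\Big(\frac{\log|U|}{bn}+4H^2b\Big).
\]
\end{remark}

\section{Non-Convergence of the Actor-Critic Scheme}

Projection destroys the identity \eqref{sum}. Theorem \ref{thm-ca} shows that a slow critic can do without it. We now show that a fast critic cannot.

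\subsection{The Game}

Let $S=\{0,1,2,3\}$, $U=\{0,1\}$ and $\gamma=0.99$. State $0$ is absorbing and costs nothing. Elsewhere, action $0$ is free, while action $1$ makes the mover pay a fine to the opponent.

\begin{center}
\begin{tabular}{|c|c|l|l|}
\hline
State & Owner & Action $0$ ($g=0$) & Action $1$\\ \hline
$1$ & max & go to $2$ with probability $97/297$, else stay & $g=-3$, go to $3$\\
$2$ & min & stay & $g=1$, go to $1$\\
$3$ & min & go to $2$ with probability $47/297$, else stay & $g=8$, go to $0$\\ \hline
\end{tabular}
\end{center}

Here $V^*=0$, and action $0$ is the only optimal action at states $1,2,3$. We read these three indices cyclically and identify a policy with $x\in[0,1]^3$, where $x_i=\pi(i,1)$. An opponent who always plays $0$ collects fines and pays none. Hence
\begin{equation}\label{gapx}
\gap(x)\ge\max_ix_i .
\end{equation}

Let $A_i(x)=s_i(k_{i0}(V_x)-k_{i1}(V_x))$ be the mover's apparent gain from paying the fine. Since $T_xV_x=V_x$,
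\begin{equation}\label{field}
-s_ik_{i1}(V_x)=(1-x_i)A_i(x),\qquad -s_ik_{i0}(V_x)=-x_iA_i(x).
\end{equation}
We use the following constants.
\begin{center}
\begin{tabular}{|c|cc|cc|c|}
\hline
$j$ & $u_j^0$ & $v_j^0$ & $u_j^1$ & $v_j^1$ & $w_j$\\ \hline
$1$ & $1.96$ & $1.01$ & $0.25$ & $0.68$ & $0.85$\\
$2$ & $15$ & $0.26$ & $2.6$ & $0.26$ & $0.12$\\
$3$ & $4.9$ & $1.34$ & $1.63$ & $1.34$ & $0.98$\\ \hline
\end{tabular}
\end{center}
They satisfy
\begin{equation}\label{loads}
\Big(w_j-\frac{v_j^0}{u_j^0}\Big)\frac{u_j^1}{v_j^1}>w_{j+1},\qquad j=1,2,3,
\end{equation}
since the left sides exceed $0.123$, $1.026$ and $0.859$, respectively.

\begin{lem}\label{lem-signs}
For $j=1,2,3$:
\begin{itemize}
\item[(i)] $A_j<0$ on the face $x_{j+1}=1$.
\item[(ii)] $A_{j+1}>0$ on the edge $x_j=1$, $x_{j+2}=0$.
\item[(iii)] At the endpoint $x_{j+1}=r\in\{0,1\}$ of that edge, $A_{j+1}>u_j^r$ and $A_j>-v_j^r$.
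\end{itemize}
\end{lem}
\begin{proof}
Let $\lambda_i=1-\gamma p(i,0,i)$, so that $(\lambda_1,\lambda_2,\lambda_3)=(1/3,1/100,1/6)$. Put $y_i=x_i/(x_i+\lambda_i(1-x_i))$ and $J_i=V_x(i)$. Eliminating the self-loops gives
\[
J_1=y_1(0.99J_3-3)+0.97(1-y_1)J_2,
\]
\[
J_2=y_2(1+0.99J_1),\qquad J_3=8y_3+0.94(1-y_3)J_2 .
\]
Moreover $A_i=(1-y_i+\lambda_iy_i)\alpha_i$, where
\[
\alpha_1=0.99J_3-3-0.97J_2,\qquad\alpha_2=-1-0.99J_1,\qquad\alpha_3=0.94J_2-8 .
\]

(i) Suppose $y_2=1$ and $\alpha_1\ge0$. Then $J_1\ge0.97J_2$, so $J_2\ge1/0.0397>25$ and $J_3\le0.94J_2$. This forces $\alpha_1<0$, a contradiction.

If $y_3=1$, the equations for $J_1,J_2$ form a contraction with nonnegative coefficients and constant terms. Thus $J_1\ge0$ and $\alpha_2<0$.

Suppose $y_1=1$ and $\alpha_3\ge0$. Then $J_2>0$ and $J_3\le0.94J_2$. Hence $J_2=y_2(0.9801J_3-1.97)<J_2$, again a contradiction.

(ii), (iii) Solving the equations on the three edges gives
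\begin{align*}
j=1:&\quad \alpha_2=\frac{1.97}{1-0.921294\,y_2}, &&\alpha_1=-3+0.0394\,y_2\alpha_2;\\
j=2:&\quad \alpha_3=\frac{0.94}{0.0397}-8, &&\alpha_2=-\frac{1}{0.0397};\\
j=3:&\quad \alpha_1=4.92, &&\alpha_3=-8 .
\end{align*}
This proves (ii). To four significant figures, the pairs $(A_{j+1},-A_j)$ at the endpoints are
\[
\begin{array}{c|cc}
 & r=0 & r=1\\ \hline
j=1 & (1.970,\ 1.000) & (0.2503,\ 0.6713)\\
j=2 & (15.68,\ 0.2519) & (2.613,\ 0.2519)\\
j=3 & (4.920,\ 1.333) & (1.640,\ 1.333)
\end{array}
\]
and (iii) follows.
\end{proof}

Thus a mistake at $j$ invites a mistake at $j+1$ before it is itself corrected. Inequality \eqref{loads} will ensure that the new mistake lasts long enough to be passed on.

\subsection{The Limiting ODE}

Let $d_i=d=1/8$ for all $i$. Write $V_\theta$ for the cost of the Gibbs policy with parameter $\theta$, and $L(i)=\log\sum_ae^{\theta(i,a)}$. On the clock $t=d\tau_n$, the actor with an exact critic follows
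\begin{equation}\label{ode}
\dot\theta(i,a)=-s_ik_{ia}(V_\theta),\qquad i=1,2,3,
\end{equation}
where an outward velocity at $\pm\Theta$ is replaced by zero. Put $z_i=\theta(i,1)-\theta(i,0)$, so that $x_i=1/(1+e^{-z_i})$.

\begin{lem}\label{lem-speed}
Let $\Theta>1$. The condition $L(i)\ge\Theta-1$ is preserved by \eqref{ode}. Under it, $\dot z_i=r_i(t)A_i(x)$ almost everywhere, with $r_i\in[0,1]$. Moreover, $r_i\ge\max\{x_i,1-x_i\}$ unless $z_i\operatorname{sgn}A_i\ge2\Theta-2$.
\end{lem}
\begin{proof}
By \eqref{field}, the unprojected field leaves $L(i)$ constant. Projection at $-\Theta$ increases $L(i)$, and projection at $\Theta$ acts only when $L(i)\ge\Theta$. This proves the invariance. In particular, $\max_a\theta(i,a)\ge\Theta-2$.

Suppose $A_i>0$. By \eqref{field}, $r_i$ is the sum of $1-x_i$, present if $\theta(i,1)<\Theta$, and $x_i$, present if $\theta(i,0)>-\Theta$. If the second term is absent, then $z_i\ge2\Theta-2$. If only the first is absent, then $r_i=x_i\ge1/2$. The case $A_i<0$ is symmetric, and when $A_i=0$ we take $r_i=1$.
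\end{proof}

Given $\ell\ge1$, call state $i$ \emph{on} if $z_i\ge\ell$ and \emph{off} if $z_i\le-\ell$. By Lemmas \ref{lem-signs} and \ref{lem-speed} and uniform continuity, we can fix $\ell$ and $\mu>0$, independent of $\Theta$, with the following properties. They hold whenever $L(i)\ge\Theta-1$ for $i=1,2,3$.
\begin{itemize}
\item[(P1)] If $j+1$ is on, then $\dot z_j\le0$, and $\dot z_j\le-\mu$ as long as $z_j>-2\Theta+2$.
\item[(P2)] If $j$ is on and $j+2$ is off, then $\dot z_{j+1}\ge0$, and $\dot z_{j+1}\ge\mu$ as long as $z_{j+1}<2\Theta-2$.
\item[(P3)] In (P2), if $j+1$ is off ($r=0$) or on ($r=1$), then $\mu$ may be replaced by $u_j^r$, and $\dot z_j\ge-v_j^r$.
\end{itemize}
All velocities are bounded independently of $\Theta$. Define
\[
\mathcal R_j=\{\theta:\ z_j\ge2\Theta w_j,\ \ z_{j+2}\le-\ell,\ \ L(i)\ge\Theta-1\text{ for }i=1,2,3\}.
\]

\begin{prop}\label{prop-relay}
For each sufficiently large $\Theta$ there is $t_{\max}<\infty$ with the following property. Every solution of \eqref{ode} starting in $\mathcal R_j$ has a time $t\in[1,t_{\max}]$ at which
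\[
z_{j+1}\ge2\Theta w_{j+1}+1,\qquad z_j\le-\ell-1 .
\]
At every time in $[0,t]$, at least one state is on.
\end{prop}
\begin{proof}
Constants in $O(\cdot)$ do not depend on $\Theta$ or on the starting point. Let $t_1$ be the first time at which $j+1$ is on, and $t_2$ the first time at which $z_j=\ell$. Until $t_2$, state $j+2$ remains off, by (P1) with $j+2$ in place of $j$. So (P2) and (P3) apply, and $z_{j+1}$ is nondecreasing.

Before $\min(t_1,t_2)$, state $j+1$ is off for a time at most $2\Theta/u_j^0$. It then spends a time at most $2\ell/\mu$ in $(-\ell,\ell)$. Throughout this period,
\[
z_j\ge2\Theta\big(w_j-v_j^0/u_j^0\big)-O(1)>\ell .
\]
Hence $t_1<t_2$ and $t_1=O(\Theta)$. By (P1), $t_2=O(\Theta)$. By (P3),
\[
t_2-t_1\ge2\Theta\big(w_j-v_j^0/u_j^0\big)/v_j^1-O(1),
\]
\[
z_{j+1}(t_2)\ge\min\{2\Theta-2,\ u_j^1(t_2-t_1)\}.
\]
Since $w_{j+1}<1$, inequality \eqref{loads} gives $z_{j+1}(t_2)\ge2\Theta w'-O(1)$ for a constant $w'>w_{j+1}$.

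During the next $(2\ell+1)/\mu$ units of time, $z_{j+1}$ changes by $O(1)$, so $j+1$ stays on. By (P1), $z_j$ reaches $-\ell-1$ within this period. Take $t$ to be the time at which it does. For large $\Theta$, all the assertions follow.
\end{proof}

\subsection{The Stochastic Iterates}

To handle unequal learning speeds we use a \emph{slowed} game. Choose factors $\sigma(i,a)\in(0,1]$ for $i=1,2,3$, and a discount factor $\gamma'\in[1-0.01\min\sigma,\,1)$. Multiply the cost of $(i,a)$ by $\sigma(i,a)$, and set
\[
\gamma'p'(i,a,j)=(1-\sigma(i,a))I\{j=i\}+0.99\,\sigma(i,a)p(i,a,j),\qquad j=1,2,3.
\]
These probabilities sum to at most one, and the remainder goes to state $0$. For $V(0)=0$,
\begin{equation}\label{slow}
k'_{ia}(V)=\sigma(i,a)k_{ia}(V).
\end{equation}

\begin{thm}\label{thm-ac}
Consider the four-state game under Assumptions \ref{a1} and \ref{a2}, with $d_i\equiv1/8$. For every sufficiently large finite $\Theta$, there is $c_0>0$ such that the following holds. If $c(n)$ is eventually monotone and $\lim_nc(n)<c_0$, then from every initial condition,
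\[
P\big(\gap(\pi_n)\ge1/2\text{ for all large }n\big)>0 .
\]
Moreover, there is a nonempty open set $\mathcal O$ such that, given $(V_m,\theta_m)\in\mathcal O$, the probability of this event tends to one as $m\to\infty$. For any other frequencies $(d_i)$, the same conclusions hold in a slowed game.
\end{thm}
\begin{proof}
Fix $\Theta$ as in Proposition \ref{prop-relay}. For a small $\epsilon>0$, to be chosen below, let $c_0=\epsilon$ and
\[
\mathcal O=\{(V,\theta):\ z_3>2\Theta w_3,\ z_2<-\ell,\ \min_{1\le i\le3}L(i)>\Theta-\tfrac12,\ \|V-V_\theta\|<\epsilon\}.
\]
Constants $C$ may depend on $\Theta$, but not on $\epsilon$, $m$ or $n$.

Suppose $(V_m,\theta_m)\in\mathcal O$, with $m$ so large that $c$ is monotone and at most $\epsilon$ from $m$ onwards. Let $\mathcal E$ be the event that every coordinate of $W_n-W_m$, $M_n-M_m$ and $N_n-N_m$ has modulus at most $\epsilon$ for all $n\ge m$. By Doob's inequality,
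\begin{equation}\label{doob}
P(\mathcal E^c\mid\F_m)\le C\epsilon^{-2}\sum_{n\ge m}\big(a(n)^2+b(n)^2\big)\longrightarrow0\quad\text{as }m\to\infty .
\end{equation}
Steps 1--3 take place on $\mathcal E$.

\emph{Step 1: the critic stays accurate.} Let $P_n$ be the transition matrix of $\pi_n$. Then $\delta_n=-(I-\gamma P_n)(V_n-V_{\theta_n})$. The matrix $I-a(n)\operatorname{diag}(q)(I-\gamma P_n)$ is nonnegative, with row sums at most $1-a(n)(1-\gamma)\min_iq_i$. Also, $V_\theta$ is Lipschitz in $\theta$. Thus $D_n=V_n-V_{\theta_n}-(W_n-W_m)$ satisfies
\begin{equation}\label{track}
\|D_{n+1}\|\le\big(1-a(n)(1-\gamma)\min_iq_i\big)\|D_n\|+2a(n)\|W_n-W_m\|+Cb(n).
\end{equation}
As $b(n)\le\epsilon a(n)$, induction gives $\|V_n-V_{\theta_n}\|\le C\epsilon$ for all $n\ge m$.

\emph{Step 2: $L_n(i)$ stays large.} If step $n$ projects a coordinate of state $i$ at $\Theta$, then $L_{n+1}(i)\ge\Theta$. Otherwise, since $L(i)$ is increasing and convex in $\theta$,
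\[
L_{n+1}(i)\ge L_n(i)+\sum_a\pi_n(i,a)\Delta_n(i,a).
\]
Sum from just after the last projection at $\Theta$, or from $m$ if there has been none. For small $\epsilon$, Lemma \ref{lem-cons} gives $L_n(i)\ge\Theta-\frac12-C\epsilon\ge\Theta-1$ for all $n\ge m$ and $i=1,2,3$.

\emph{Step 3: the iterates follow the cycle.} Fix $n\ge m$ and interpolate $\theta_n,\theta_{n+1},\dots$ as a step function, holding $\theta_l$ for a time $d\,b(l)$. Each coordinate of this function is the reflection in $[-\Theta,\Theta]$ of $\theta_n+\sum_l\Delta_l$, the sum running from $n$.

By \eqref{means} and Step 1, this sum differs by at most $C\epsilon$, on $[0,t_{\max}]$, from the integral of the unprojected field \eqref{ode} along the interpolated path. Reflection in an interval is a Lipschitz map on right-continuous paths with left limits, in the uniform norm \cite{KLRS}. The field is Lipschitz too. By Gronwall's inequality, on $[0,t_{\max}]$ the interpolation stays within $C\epsilon$ of the solution of \eqref{ode} started at $\theta_n$.

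Choose $\epsilon$ so that this distance is at most $1/4$. If $\theta_n\in\mathcal R_j$, Proposition \ref{prop-relay} and Step 2 give $n'>n$ with $\theta_{n'}\in\mathcal R_{j+1}$, and $\max_iz_i\ge0$ at all steps in between. Starting from $\theta_m\in\mathcal R_3$, induction and \eqref{gapx} give $\gap(\pi_n)\ge1/2$ for all $n\ge m$. With \eqref{doob}, this proves the assertion about $\mathcal O$.

\emph{Step 4: $\mathcal O$ can be reached.} Gibbs policies have full support. So every finite sequence of samples compatible with $p$ has positive probability. We combine two kinds of sequence.

First, drawing $Z_n$ at state $0$ freezes $\theta$ on states $1,2,3$. Among such sequences are ones that bring $V_n$ arbitrarily close to any prescribed $V_x$ at any sufficiently late time. Indeed, if the actions $\phi_n$ were drawn from the fixed policy $x$, then \eqref{track} would hold with $V_x$ in place of $V_{\theta_n}$ and without its last term. Since $W_n$ converges, this gives $V_n\to V_x$ almost surely.

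Second, drawing $Y_n=0$ freezes the critic on states $1,2,3$ and moves $V_n(0)$ towards zero. Suppose $V_n$ is close to $V_x$ and $k_{ia}(V_x)\ne0$. Some successor of $(i,a)$ then gives a temporal difference with the sign of $k_{ia}(V_x)$, bounded away from zero. Since $\sum_nb(n)=\infty$, repeating this sample drives $\theta(i,a)$ to the corresponding endpoint.

By Lemma \ref{lem-signs}, each $A_i$ takes both signs at points with $x_i=1/2$. By \eqref{field}, we can therefore set $z_3=2\Theta$ and $z_1=z_2=-2\Theta$, one state at a time. Finally, we bring $V_m$ within $\epsilon$ of $V_{\theta_m}$. Hence $P((V_m,\theta_m)\in\mathcal O)>0$ for all large $m$, and the first assertion follows.

For general $(d_i)$, take $\sigma(i,a)=d/d_i$ with $d=\min_jd_j$. By \eqref{slow}, every $V_x$, every gap and the sign of every $A_i$ are unchanged. The actor's ODE on the clock $d\tau_n$ is again \eqref{ode}. So the four steps apply as before.
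\end{proof}

\begin{remark}
The theorem covers actor-critic, and also a single time scale with a sufficiently small ratio $b(n)/a(n)$. Averaging the policies does not help. On the event constructed, $x_1+x_2+x_3\ge1/2$ at all late steps. By \eqref{gapx}, every average of those policies has gap at least $1/6$.
\end{remark}

The same sign pattern defeats best-response dynamics with exact continuation values. These are given by $\dot x_i\in B_i(x)-x_i$, where $B_i(x)$ is $\{1\}$, $\{0\}$ or $[0,1]$ according as $A_i(x)$ is positive, negative or zero. With slowly updated continuation values, best-response dynamics converge \cite{LPX}.

\begin{prop}\label{prop-br}
In a slowed game, there is a nonempty open set of initial policies from which every solution of these dynamics has gap at least $1/2$ at all times.
\end{prop}
\begin{proof}
Take $\sigma(i,1)=1$ and $\sigma(i,0)=\sigma$. By \eqref{slow}, a policy $x$ has the same cost, gap and signs of $A_i$ as the policy $\tilde x_i=x_i/(x_i+\sigma(1-x_i))$ has in the original game.

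Choose $\epsilon\in(0,1/2)$ so that the signs in Lemma \ref{lem-signs}(i) and (ii) persist within distance $\epsilon$ of the faces and edges concerned. Put $\sigma=\epsilon^3/4$. Now call $i$ on if $x_i\ge\sigma/\epsilon=\epsilon^2/4$, and off if $x_i\le\sigma\epsilon$. These conditions imply $\tilde x_i\ge1-\epsilon$ and $\tilde x_i\le\epsilon$, respectively.

Start with $x_j\ge\epsilon^2/2$ and $j+2$ off. Since $\dot x_j\ge-x_j$, state $j$ stays on for a time at least $\log2$. While it is on, $j+2$ stays off and $\dot x_{j+1}=1-x_{j+1}$. From time $\log2$ we therefore have $x_{j+1}\ge1/2$ and $\dot x_j=-x_j$, until $x_j$ reaches $\sigma/\epsilon$.

For a further time $\log(1/\epsilon^2)$ we have $x_{j+1}\ge\epsilon^2/2$. So $x_j$ continues to decay, and it reaches $\sigma\epsilon$ at the end of this period. This is the starting condition with $j+1$ in place of $j$. Hence some state is always on, and \eqref{gapx} applies to $\tilde x$.
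\end{proof}

\section{Conclusions}

In zero-sum games of perfect information, the two orders of the projected scheme are not interchangeable. Critic-actor performs an expectile form of value iteration and always reaches a near-equilibrium. Actor-critic can circulate among wrong policies indefinitely. Enlarging the projection interval does not remove the cycle. Dropping the projection does, and gives last-iterate guarantees in both orders.

Some questions remain. Theorem \ref{thm-free} needs fixed state frequencies and uniformly sampled actions, whereas Theorem \ref{thm-ca} allows adaptive sampling. We have not treated learning along a single trajectory of play. We also do not know whether the factor $(1-\gamma)^{-4}$ in the sample bound can be lowered to $(1-\gamma)^{-3}$ without changing the recursions.

\end{document}
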